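# Hierarchical Online Convex Optimization Is Near-Optimal for Every Cost and Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization with a non-separable, strongly convex and smooth cost. Each of $C$ workers sees its own data at once and the other workers' data after network delays of at most $D$ slots. We determine, for each individual cost and network, the least dynamic regret achievable per unit of squared data variation, up to the condition number and a logarithmic factor. It is the square of a *cut coefficient*, which weighs the influence between two sets of workers by the delay between them. The factor is $\mathcal O((\log N\log\log N)^2)$ with $N=2CD$, and we show that it cannot be improved. The upper bound is attained by a random hierarchy that does not depend on the cost and that deliberately uses data older than necessary. Using the freshest data instead can lose a factor $\Omega(C)$, and every algorithm that makes subexponentially many queries to the cost loses a factor $\Omega(\log^2C)$.

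## I. Introduction

In networked resource allocation and control, the best action of one node often depends on data held by others. These data change over time and arrive late. Online convex optimization (OCO) measures the resulting loss by the *dynamic regret*, the accumulated gap to the per-slot optimal cost.

Wang, Liang, Dong, Boudreau and Abou-zeid [1] formulated this problem for non-separable costs on a master-worker network. Their algorithm, HiOCO, combines delayed global data with timely local data, with the aim of making full use of both. Its regret bound contains the term $\tau^2\Pi^\star_{2,T}$, where $\tau$ is the delay and $\Pi^\star_{2,T}$ is the squared path-length of the minimizers. A master that ignores timeliness and plays the minimizer from $\tau$ slots earlier achieves the same term. The analysis therefore leaves open how much timely local information is worth.

A worst-case bound over all costs cannot answer this question. If each worker's optimal action depends only on remote data, local information is useless. If it depends only on local data, delay is harmless. The answer must depend on how the given cost couples the workers of the given network. Moreover, when delays are unequal, there is no designated master, and it is not clear that a hierarchy is the right architecture.

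In this work, we answer the question for arbitrary symmetric delays and arbitrary nonlinear dependence of the cost on the data. Our contributions are as follows.

- We define a cut coefficient $\kappa$ for each cost and network. We prove that the minimax regret per unit of squared data variation lies between $\mu\kappa^2/16$ and $\mathcal O(L\Lambda^2\kappa^2)$, where $\Lambda=\ln N\ln\ln N$, and $\mu$ and $L$ are the strong convexity and smoothness constants. The upper bound on regret assumes that the gradient vanishes at the minimizers. The underlying bound on tracking error does not.

- We attain the upper bound by Hierarchical Data Aging (HiDA), whose hierarchy is built from the delays alone. Thus one architecture competes, on every cost, with the best algorithm designed for that cost.

- We prove that the factor $\Lambda^2$ is sharp, including its iterated logarithm. We also prove that no algorithm with subexponentially many queries improves the worst-case competitive ratio of HiDA by more than $\mathcal O((\log\log C)^2)$ on networks with unit link delays.

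- For the master-worker network of [1], we show that the sharp factor is $\log^2C$. For general networks, we show that solving the problem with the freshest available data can be worse than optimal by a factor $\Omega(C)$.

Section II reviews related work, and Section III gives the model. Section IV presents HiDA and the regret bounds. Section V treats local delay and finitely many gradient steps, and Section VI concludes.

## II. Related Work

Table I summarizes the closest results.

### A. Centralized and Distributed OCO

For strongly convex and smooth costs, centralized dynamic regret is bounded by the path-length [2] and by the squared path-length [3]. HiOCO [1] extends these bounds to delayed and estimated gradients. For separable costs, nearly optimal static regret over networks is known [4]. Static regret for non-separable costs is studied in [5], [6]. Lin et al. [7] consider costs attached to the nodes and edges of a graph, and obtain near-optimal competitive ratios over that class when agents have local predictions. Their analysis, like that of [8], uses exponential decay of sensitivity with distance. We assume no such structure, and our lower bound holds for each cost separately.

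**Table I. Results for non-separable costs over networks**

| Reference | Cost | Data | Guarantee |
|---|---|---|---|
| [1] | Strongly convex | Arbitrary | Upper bound on dynamic regret |
| [5], [6] | Convex | Arbitrary | $\mathcal O(\sqrt T)$ static regret |
| [7] | Node and edge costs | Arbitrary, with predictions | Near-optimal over the class |
| [10] | Quadratic | Stationary | Best synchronized snapshot |
| This work | Strongly convex | Arbitrary | Near-optimal for each cost and network |

### B. Information Structures

The value of delayed information is a classical subject of team theory [9]. Moeller and Krishnamachari [10] compare fresh local and stale global snapshots for quadratic costs and stationary data. They leave observations of mixed ages outside their comparison. For linear systems, $\mathcal H_\infty$ control under delay constraints is studied in [11].

Our characterization is in the spirit of Arveson's formula [12], which expresses the distance from a linear operator to the causal operators through its off-diagonal corners. The spatial analogue asks whether quasi-local linear operators can be approximated by operators of finite propagation. This holds under Property A [13] and fails on expanders [14]. These results do not give quantitative bounds for nonlinear maps under delays.

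### C. Techniques

Random hierarchical ball carving is due to Bartal [15]. Telescoping volume ratios and locally chosen exponential rates come from [16], [17], and enlarged clusters with small overlap come from sparse covers [18]. Our extremal costs adapt the Kalton–Peck map [19] and the quasi-locality of averaging on expanders [20]. The main new steps are the passage from cut inequalities to a network-wide error bound in Appendix C and the matching construction in Appendix D.

## III. System Model and Problem Formulation

### A. System Model

The workers are indexed by $[C]=\{1,\dots,C\}$, with $C\ge2$. Information takes $\rho(i,j)$ slots to travel between workers $i$ and $j$, where $\rho$ is an integer-valued metric of diameter $D$. Shortest-path delays in any connected undirected network have this form. The master-worker network with round-trip delay $\tau$ has $\rho(i,j)=\tau$ for all $i\ne j$.

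We write $\rho(A,B)$ for the least distance between two sets and $\mathbb B(i,r)=\{j:\rho(i,j)\le r\}$. We set
$$N=2CD,\qquad \Lambda=\ln N\,\ln\ln N .$$
With unit link delays, $D<C$, so $\Lambda$ has order $\log C\log\log C$.

At slot $t$, worker $j$ collects data $d_t^j$ from a convex subset $\mathcal D^j$ of a Euclidean space. The sequence $d_t=(d_t^j)_{j\in[C]}$ is arbitrary and fixed in advance. The initial value $d_0$ is known to all workers, and $d_t=d_0$ for $t<0$. A superscript $A\subseteq[C]$ selects the corresponding blocks of a vector. Vector norms are Euclidean, and matrix norms are spectral.

### B. Problem Formulation

At slot $t$, worker $i$ chooses $x_t^i$ from a closed convex set $\mathcal X^i$. The network pays $f(d_t,x_t)$, where $x_t\in\mathcal X=\prod_i\mathcal X^i$. An *algorithm* is any rule under which $x_t^i$ is a function of $d_0$, shared randomness, and
$$\{d_s^j: s\le t-\rho(i,j)\}.$$
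It may depend on $f$, $\rho$ and the horizon $T$. To isolate the effect of delay, we do not limit message sizes or local memory. Our lower bounds remain valid under such limits.

Define the *solution map* $F(d)=\arg\min_{x\in\mathcal X}f(d,x)$, and let $x_t^\star=F(d_t)$.

### C. Performance Metric and Measure of Variation

The dynamic regret and the squared data variation are
$$\mathrm{RE}_T=\sum_{t=1}^T\big(f(d_t,x_t)-f(d_t,x_t^\star)\big),\qquad V_T=\sum_{t=1}^T\|d_t-d_{t-1}\|^2 .$$
Let $V_T^j$ be the contribution of worker $j$ to $V_T$. The Cauchy–Schwarz inequality gives, for every integer $a\ge0$,
$$\sum_{t=1}^T\|d_t^j-d_{t-a}^j\|^2\le a^2V_T^j. \tag{1}$$

The *minimax regret coefficient* $\Gamma^\star(f,\rho)$ is the infimum of all $\Gamma\ge0$ such that some algorithm satisfies
$$\mathbb E[\mathrm{RE}_T]\le\Gamma V_T+o(T)$$
uniformly over data sequences. The $o(T)$ term only strengthens our lower bounds, and our upper bounds do not need it.

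The *cut coefficient* $\kappa(f,\rho)\in[0,\infty]$ is the least number such that
$$\|F^A(d)-F^A(d')\|\le\frac{\kappa}{\rho(A,B)}\,\|d-d'\| \tag{2}$$
for all disjoint nonempty $A,B\subseteq[C]$ and all $d,d'$ that agree outside $B$. If $F$ is continuously differentiable, integration along segments shows that $\kappa$ is at most the supremum of $\rho(A,B)\,\|\partial F^A/\partial d^B\|$ over all $A$, $B$ and $d$. We denote the Lipschitz constant of $F$ by $M\in[0,\infty]$.

## IV. Hierarchical Data Aging

We first describe HiDA, then bound its regret, and finally discuss the sharpness of the bounds. All constants hidden in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A. HiDA Algorithm Description

Inequality (2) controls the total error of a set of workers only when they all make the same change to the same data vector. HiDA therefore makes nearby workers agree on the ages of the remote data that they use.

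*1) Construction of the hierarchy:* Let $\bar k=\lfloor\log_2D\rfloor+1$, $\Delta_k=2^{k-2}$ and $\beta_n=2\ln(n+1)$. Algorithm 1 builds nested partitions of the workers. Each cluster $K$ receives a weight $b(K)$ and a slightly larger set $H(K)$, called its *halo*.

**Algorithm 1 (run once).**

1. Let $[C]$ be the only cluster at level $\bar k$, with weight $0$ and halo $[C]$.
2. For $k=\bar k-1,\dots,0$ and each cluster $P$ at level $k+1$, set $U=P$. For $n=1,2,\dots$, until $U$ is empty:
   - Choose $z_n\in U$ that maximizes $|\mathbb B(z_n,\Delta_k/2)|$.
   - Draw an independent $Y_n\in[0,1)$ with density proportional to $e^{-\beta_ny}$.
   - Create the child $K_n=U\cap\mathbb B(z_n,(1+Y_n)\Delta_k)$ and remove it from $U$.
   - Set $b(K_n)=\beta_n+\frac34b(P)$ and $h(K_n)=\Delta_k/(16\,b(K_n))$.
   - Set $H(K_n)=\{j\in[C]:\rho(j,K_n)\le h(K_n)\}$.

A level-$k$ cluster has diameter less than $2^k$. Every non-root cluster has weight greater than $1$, so the level-$0$ clusters and their halos are singletons. If $K$ is a child of a non-root cluster $P$, then
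$$h(K)\le\tfrac23\,h(P). \tag{3}$$
In particular, halos are nested along each branch.

*2) Worker $i$'s algorithm:* Set $a(i,i)=0$. For $j\ne i$, let $k$ be the lowest level at which the halo of $i$'s cluster contains $j$, and set $a(i,j)=2^{k+1}$. Since $\rho(i,j)\le2^k+\Delta_k/16\le a(i,j)$, data of this age have already arrived.

**Algorithm 2 (worker $i$, slot $t$).**

1. Collect $d_t^i$ and forward all new data.
2. Form the vector $\hat d_t[i]=\big(d^j_{t-a(i,j)}\big)_{j\in[C]}$.
3. Execute $x_t^i=F^i(\hat d_t[i])$.

**Remark 1.** In Step 3, the worker minimizes over the whole decision vector and executes its own block. This differs from HiOCO, in which the other blocks are frozen during local updates. Section V replaces the exact minimization by gradient steps.

### B. Dynamic Regret Bounds

**Assumption 1.** For every $d$, the function $f(d,\cdot)$ is $\mu$-strongly convex and $L$-smooth on $\mathcal X$.

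**Assumption 2.** For every $d$, $\nabla_xf(d,F(d))=0$.

Assumption 1 is in force throughout. Assumption 2 holds for unconstrained problems and for interior minimizers, and we invoke it explicitly when it is needed.

All our lower bounds on $\Gamma^\star$ follow from the next lemma.

**Lemma 1.** Let $d^\circ$ be a data vector, let $d$ be a nonconstant random data vector with finite support, and let $r\ge1$ be an integer. Put
$$v=\sum_{i=1}^C\mathbb E\,\Big\|F^i(d)-\mathbb E\big[F^i(d)\,\big|\,(d^j)_{j:\rho(i,j)<r}\big]\Big\|^2 .$$
Then
$$\Gamma^\star\ge\frac{\mu r^2v}{16\,\mathbb E\|d-d^\circ\|^2}.$$

*Proof:* See Appendix A.

The upper bound uses three properties of the hierarchy.

**Lemma 2.** Fix $j\in[C]$.

i) There are deterministic numbers $b_k(j)>1$, for $0\le k<\bar k$, such that $\sum_kb_k(j)\le48\ln N$ and $b(K)\le b_k(j)$ for every level-$k$ cluster $K$ with $\rho(j,K)\le\Delta_k/4$.

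ii) Condition on the levels above $k$, and fix a cluster $P$ at level $k+1$. For $\epsilon>0$, let $X(\epsilon)$ count its children $K_n$ with $\rho(j,K_n)\le\epsilon\Delta_k/\beta_n$. Then
$$\mathbb E X(\epsilon)\le e^{4\epsilon},\qquad \mathbb E\big[X(\epsilon)(X(\epsilon)-1)\big]\le2e^{8\epsilon}.$$

iii) At each level, the expected number of clusters whose halo contains $j$ is at most $e^{3/4}$.

*Proof:* See Appendix B.

**Theorem 3.** For every network and every cost, the following hold.

i) $\Gamma^\star\ge\mu\kappa^2/16$.

ii) For every $T$ and every data sequence, HiDA satisfies
$$\mathbb E\sum_{t=1}^T\|x_t-x_t^\star\|^2=\mathcal O(\Lambda^2\kappa^2V_T).$$

iii) HiDA also satisfies
$$\mathbb E\sum_{t=1}^T\|x_t-x_t^\star\|=\mathcal O\Big(\bar k\Lambda\kappa\sum_{t=1}^T\|d_t-d_{t-1}\|\Big).$$

*Proof:* See Appendix C.

Under Assumption 2, smoothness gives $\mathrm{RE}_T\le\frac L2\sum_t\|x_t-x_t^\star\|^2$. This yields our characterization.

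**Corollary 4.** Under Assumption 2,
$$\frac{\mu}{16}\,\kappa^2\le\Gamma^\star(f,\rho)\le\mathcal O(L\Lambda^2\kappa^2).$$
Moreover, HiDA satisfies $\mathbb E[\mathrm{RE}_T]=\mathcal O\big(\frac L\mu\Lambda^2\,\Gamma^\star(f,\rho)\,V_T\big)$ for every such cost.

**Remark 2.** Without Assumption 2, smoothness and Young's inequality give
$$\mathrm{RE}_T\le L\sum_t\|x_t-x_t^\star\|^2+\frac1{2L}\sum_t\|\nabla_xf(d_t,x_t^\star)\|^2 .$$
The last sum also appears in [1], [3]. If the gradients are bounded, claim iii) gives a path-length bound on the regret without this sum.

**Remark 3.** Randomness is not essential for claim ii). Appendix C bounds the squared error by $\kappa^2\sum_jc_jV_T^j$, where the random vector $(c_j)\in\mathbb R^C$ takes finitely many values and depends on neither the cost nor the data. By Carathéodory's theorem, its mean is a convex combination of at most $C+1$ of these values. Averaging the corresponding decisions with the same weights gives a deterministic algorithm with the same bound.

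### C. Discussion on the Dynamic Regret Bounds

By (2), $\kappa$ is bounded exactly when the influence between sets at distance $r$ is $\mathcal O(1/r)$. Up to logarithms, Corollary 4 shows that this decay is necessary and sufficient for regret that does not grow with the network. Exponential decay is not needed.

To compare with bounds in terms of $\Pi^\star_{2,T}=\sum_t\|x_t^\star-x_{t-1}^\star\|^2$, take the unconstrained cost $f(d,x)=g(x)-\langle d,x\rangle$. Then $d_t=\nabla g(x_t^\star)$, so $\mu^2\Pi^\star_{2,T}\le V_T\le L^2\Pi^\star_{2,T}$. For fixed $\mu$ and $L$, the optimal coefficient of $\Pi^\star_{2,T}$ is therefore $\kappa^2$ up to logarithms. This can be arbitrarily smaller than the squared delay.

We next show that the gap in Corollary 4 cannot be reduced.

**Theorem 5.** For all large $C$, there are a $4$-regular network with unit link delays and an unconstrained cost with $\mu=L=1$ such that
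$$\kappa=\mathcal O(1),\qquad\Gamma^\star=\Omega\big((\log C\log\log C)^2\big).$$

*Proof:* See Appendix D.

Theorem 5 does not exclude a general algorithm that is within a constant factor of $\Gamma^\star$ on every cost. We exclude this for algorithms that must learn the cost through queries. A *query* at a data vector $d$ returns the entire function $f(d,\cdot)$, and its answer can be forwarded subject to the delays. HiDA makes one query per worker per slot.

**Theorem 6.** For all large $C$, there are a $4$-regular network with unit link delays and data sets $\mathcal D^j$ with the following property. Suppose an algorithm accesses the cost only through at most $e^{C/64}$ queries per worker per slot. If it satisfies $\mathbb E[\mathrm{RE}_T]\le\alpha\,\Gamma^\star(f,\rho)V_T$ for all unconstrained costs with $\mu=L=1$, all $T$ and all data sequences, then $\alpha=\Omega(\log^2C)$.

*Proof:* See Appendix E.

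For the network of [1], a simpler rule suffices and the sharp factor is smaller.

**Theorem 7.** Let $\rho(i,j)=\tau$ for all $i\ne j$, and let Assumption 2 hold. The rule $x_t^i=F^i\big(d_t^i,(d_{t-\tau}^j)_{j\ne i}\big)$ satisfies
$$\mathrm{RE}_T\le\frac L2\min\big\{\lceil\log_2C\rceil\kappa,\;2\tau M\big\}^2\,V_T .$$
For every $C$ and $\tau$, there is an unconstrained cost with $\mu=L=1$, $\kappa\le\tau$ and $\Gamma^\star=\Omega(\tau^2\log^2C)$.

*Proof:* See Appendix F.

**Remark 4.** Theorem 7 quantifies the value of timely local data. Suppose all data, including a worker's own, are $\tau$ slots old. Then the optimal coefficient lies between $\mu\tau^2M^2/16$ and $L\tau^2M^2/2$, by the argument in Appendix H and by (1). Timely local data replace the full sensitivity $M$ by the sensitivity $\kappa/\tau$ across cuts, up to a factor $\log C$ that some costs require.

The rule in Theorem 7 uses the freshest available data. Its direct extension to unequal delays can be far from optimal.

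**Theorem 8.** Let $C\ge8$ be a power of two. There are a network of diameter $2$ and a quadratic cost with $L/\mu=3$ on which $x_t=F(d_{t-2})$ always satisfies $\mathrm{RE}_T\le18V_T$. On the same instance, the rule $x_t^i=F^i\big((d^j_{t-\rho(i,j)})_j\big)$ incurs $\mathrm{RE}_T=\Omega(CV_T)$ for all $T\ge2$, on a data sequence with $V_T=CT$.

*Proof:* See Appendix G.

## V. Extension to Local Delay and Multi-Step Gradient Descent

Now suppose that collecting local data takes $\tau_{\rm l}\ge0$ slots. Worker $i$ then knows $d_s^j$ only for $s\le t-\tau_{\rm l}-\rho(i,j)$, and we define $\Gamma^\star$ accordingly.

We make two changes to Algorithm 2. First, every age $a(i,j)$ is increased by $\tau_{\rm l}$. Second, worker $i$ keeps a vector in $\mathcal X$, initialized at $F(d_0)$. In each slot it applies to this vector $J$ projected gradient steps of size $1/L$ on $f(\hat d_t[i],\cdot)$, and executes block $i$ of the result.

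**Theorem 9.** Let $M<\infty$ and $\eta=1-\mu/L$.

i) $\Gamma^\star\ge\frac\mu{16}\max\{\kappa,\tau_{\rm l}M\}^2$.

ii) If $\eta^J\le1/4$, the modified algorithm satisfies
$$\mathbb E\sum_{t=1}^T\|x_t-x_t^\star\|^2=\mathcal O\Big(\big(\Lambda^2\kappa^2+\tau_{\rm l}^2M^2+C\eta^JM^2\big)V_T\Big).$$

*Proof:* See Appendix H.

Thus local delay is charged at the full sensitivity $M$, while communication delay is charged only through $\kappa$. If $\tau_{\rm l}\ge1$, then $J=\mathcal O(\frac L\mu\log C)$ steps per slot preserve the competitive ratio in Corollary 4.

## VI. Conclusions

For each strongly convex and smooth cost with stationary minimizers, and each network, the cut coefficient determines the minimax dynamic regret up to the condition number and a factor $(\log N\log\log N)^2$. This factor is sharp in the worst case. A hierarchy built from the delays alone attains the upper bound by making nearby workers use remote data of the same age. We have not determined the optimal dependence on the condition number or the effect of limited bandwidth. A factor $(\log\log C)^2$ also remains between Theorem 6 and the competitive ratio of HiDA.

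## Appendix A: Proof of Lemma 1

Let $m=\lceil r/2\rceil$ and $d_0=d^\circ$. Divide time into rounds of $r+m$ slots, and draw an independent copy of $d$ for each round. The data move linearly from $d^\circ$ to $d$ in the first $m$ slots, stay at $d$ until slot $r$, and return linearly in the last $m$ slots. The expected variation of a round is $2\,\mathbb E\|d-d^\circ\|^2/m$.

In slots $m,\dots,r$ of a round, the minimizer is $F(d)$. In these slots, worker $i$ has received data of the current round only from workers $j$ with $\rho(i,j)<r$. Its other information is independent of $d$. The conditional mean minimizes the mean squared error, so $\mathbb E\|x_t-x_t^\star\|^2\ge v$.

By strong convexity, the expected regret of a round is at least $\frac\mu2(r-m+1)v$. Letting the number of rounds grow gives
$$\Gamma^\star\ge\frac{\mu\,m(r-m+1)\,v}{4\,\mathbb E\|d-d^\circ\|^2}.$$
Both $m$ and $r-m+1$ are at least $r/2$. ∎

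## Appendix B: Proof of Lemma 2

We first prove claim i). Let $K_n$ be a level-$k$ cluster, and let $i\in K_n$ satisfy $\rho(i,j)\le\Delta_k/4$. The centers $z_1,\dots,z_n$ are more than $\Delta_k$ apart, so the balls $\mathbb B(z_m,\Delta_k/2)$, $m\le n$, are disjoint. Worker $i$ was in $U$ when each of these centers was chosen. Hence each ball has at least $|\mathbb B(i,\Delta_k/2)|\ge|\mathbb B(j,\Delta_k/4)|$ elements. The parent has diameter less than $8\Delta_k$, so all the balls lie in $\mathbb B(j,16\Delta_k)$. Therefore
$$n\le n_k(j):=\frac{|\mathbb B(j,2^{k+2})|}{|\mathbb B(j,2^{k-4})|}.$$
The same argument applies to every non-root ancestor of $K_n$. Unrolling the definition of the weights gives
$$b(K_n)\le b_k(j):=2\sum_{m=k}^{\bar k-1}(3/4)^{m-k}\ln\big(2n_m(j)\big).$$
By telescoping, $\prod_mn_m(j)\le C^6$. Thus $\sum_kb_k(j)\le8(\bar k\ln2+6\ln C)\le48\ln N$.

We now prove claim ii). Put $s_n=\epsilon\Delta_k/\beta_n$, which decreases in $n$, and $R_n=(1+Y_n)\Delta_k$. Define the events
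$$E_n=\{R_n\ge\rho(j,z_n)-s_n\},\qquad S_n=\{R_n\ge\rho(j,z_n)+s_n\}.$$
Child $n$ is counted only if $E_n$ occurs. If $S_n$ occurs, no point within $s_n$ of $j$ remains in $U$, so no later child is counted.

Let $\theta_n=1/(e^{\beta_n}-1)=1/(n(n+2))$, so that $\sum_n\theta_n<1$. For real $y$, let $\bar y$ be the nearest point of $[0,1]$. Then
$$\Pr(Y_n\ge y)+\theta_n=\frac{e^{-\beta_n\bar y}}{1-e^{-\beta_n}}.$$
The thresholds for $Y_n$ in $E_n$ and $S_n$ differ by $2\epsilon/\beta_n$. Conditionally on the earlier steps, it follows that
$$\Pr(E_n)\le e^{2\epsilon}\Pr(S_n)+(e^{2\epsilon}-1)\theta_n .$$
Let $I_n$ be the event that step $n$ is executed and none of $S_1,\dots,S_{n-1}$ has occurred. It is determined by the earlier steps, and the events $I_n\cap S_n$ are disjoint. Hence
$$\mathbb EX(\epsilon)\le\sum_n\Pr(I_n\cap E_n)\le e^{2\epsilon}+(e^{2\epsilon}-1)\le e^{4\epsilon}.$$
Started after step $n$, the same argument bounds the conditional expected number of later counted children by $e^{4\epsilon}$. Counting each pair from its earlier member gives $\mathbb E[X(\epsilon)(X(\epsilon)-1)]\le2e^{4\epsilon}\,\mathbb EX(\epsilon)$.

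Finally, we prove claim iii), which is trivial at the root. Suppose that $K$ has level $k<\bar k$ and $j\in H(K)$. For $0\le m<\bar k-k$, let $K'$ be the cluster at level $k+m$ that contains $K$, and let $n'$ be its index among its siblings. By (3),
$$\rho(j,K')\le h(K)\le(2/3)^mh(K')\le\frac{(2/3)^m}{16}\cdot\frac{\Delta_{k+m}}{\beta_{n'}} .$$
So $K'$ is counted in claim ii) with $\epsilon=(2/3)^m/16$. Conditioning level by level from the root, the expected number of such branches is at most $\prod_{m\ge0}\exp\big((2/3)^m/4\big)=e^{3/4}$. ∎

## Appendix C: Proof of Theorem 3

We first prove claim i). Let $A,B$ be disjoint, and let $d'\ne d''$ agree outside $B$. Apply Lemma 1 with $r=\rho(A,B)$, with $d$ uniform on $\{d',d''\}$, and with $d^\circ$ their midpoint. For $i\in A$, the conditioning reveals nothing. Hence $v\ge\|F^A(d')-F^A(d'')\|^2/4$, while $\mathbb E\|d-d^\circ\|^2=\|d'-d''\|^2/4$. Taking the supremum proves the claim.

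For claims ii) and iii), assume $\kappa<\infty$. We transform $d_t$ into each $\hat d_t[i]$ through a sequence of changes, each shared by a set of workers.

*Step 1: Groups.* Fix a cluster $P$ at level $k+1$. For $q\in\{2,4,8,\dots\}$, let *class* $q$ consist of its children $K$ with $q/2<b(K)\le q$. A child $K_n$ in this class has $\beta_n\le q$, so the class has at most $e^{q/2}\le2^q$ members. Label them by a uniformly random injection into $\{0,1\}^q$. The labels are used only in the analysis.

For $0\le l\le q$, an *$l$-group* $G$ is a nonempty union of all children in the class whose labels have a given prefix of length $l$. Its halo $H(G)$ is the union of their halos. Let $G^-$ be the $(l-1)$-group containing $G$ if $l\ge1$, and let $G^-=P$ if $l=0$. The $q$-groups are the children themselves.

*Step 2: Moves.* Every $j\in H(G^-)\setminus H(G)$ satisfies $\rho(j,G)>\Delta_k/(16q)$. Define thresholds $s_l$ and weights $w_l$ by
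$$s_0=\frac{\Delta_k}{16},\quad w_0=q,\qquad s_l=\frac{l\Delta_k}{16q},\quad w_l=\frac ql\quad(1\le l\le q).$$
Split $H(G^-)\setminus H(G)$ into a *far* part, where $\rho(j,G)>s_l$, and the remaining *near* part.

Each nonempty part $B$ defines a *move* $(G,B)$ of weight $w=w_l$. The move replaces $d_t^j$ by $d^j_{t-16\Delta_k}$ for all $j\in B$. Put $r=s_l$ for a far move and $r=\Delta_k/(16q)$ for a near move, so that $\rho(G,B)\ge r$. Define the *load* of the move as $\Delta_k^2/(256\,wr^2)$. Its values are:

| | far move | near move |
|---|---|---|
| $l=0$ | $1/q$ | $q$ |
| $l\ge1$ | $q/l$ | $ql$ |

Starting from $d_t$, apply the moves whose group contains $i$. Order them by decreasing $k$, then by increasing $l$, with the far move before the near move. The level-$k$ moves give age $16\Delta_k=2^{k+2}$ to exactly the data in $H(P)\setminus H(K)$, where $K$ and $P$ are $i$'s clusters at levels $k$ and $k+1$. The final vector is therefore $\hat d_t[i]$.

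The vectors just before and after a move $(G,B)$ are the same for all $i\in G$. By (2), the move changes $F^G$ by a vector of norm at most $\frac\kappa r\|d_t^B-d^B_{t-16\Delta_k}\|$.

*Step 3: Summing the errors.* The level-$k$ moves involving worker $i$ have total weight at most $2q(2+\ln q)$, where $q<2b_k(i)$. Put $\omega=2+\ln(96\ln N)$. By Lemma 2 i), the total weight over all levels is at most $\bar w=192\,\omega\ln N=\mathcal O(\Lambda)$.

Let $\ell_k(j)$ be the total load of the level-$k$ moves $(G,B)$ with $j\in B$. Write each $x_t^i-F^i(d_t)$ as a telescoping sum over moves, apply the weighted Cauchy–Schwarz inequality, and sum over $i$. This gives
$$
\begin{aligned}
\|x_t-x_t^\star\|^2&\le\bar w\sum_{\text{moves}}\frac{\kappa^2}{wr^2}\,\|d_t^B-d^B_{t-16\Delta_k}\|^2\\
&=256\,\bar w\kappa^2\sum_{k,j}\ell_k(j)\,\frac{\|d_t^j-d^j_{t-16\Delta_k}\|^2}{\Delta_k^2}.
\end{aligned}\tag{4}
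$$

*Step 4: Expected loads.* Fix $j$ and $k$, and write $b=b_k(j)$. Only parents $P$ with $j\in H(P)$ contribute to $\ell_k(j)$. Condition on the levels above $k$ and fix such a parent. We bound its contribution from each of the four kinds of moves with $j\in B$.

*Far moves with $l=0$.* There is at most one per class, so their total load is at most $\sum_q1/q\le1$.

*Near moves with $l=0$.* Such a move requires a child of class $q$ within $\Delta_k/16$ of $j$. Then $q<2b$ by Lemma 2 i). Summing over powers of two, the total load is less than $4b$.

*Far moves with $l\ge1$.* If $j\in H(G^-)\setminus H(G)$, then $j\in H(K)$ for some child $K\subseteq G^-\setminus G$. Hence $l\le q<2b$, and $K$ is counted by $X(1/16)$. Since $G^-$ splits into at most two $l$-groups, $K$ and $l$ determine $G$. By Lemma 2 ii), the expected load is at most
$$\sum_{1\le l<2b}\frac{2b}{l}\,\mathbb EX(1/16)\le2e^{1/4}b\,\omega .$$

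*Near moves with $l\ge1$.* There is again such a child $K$, and $q<2b$. In addition, some child $K'\subseteq G$ lies within $l\Delta_k/(16q)$ of $j$. The children $K$ and $K'$ are distinct, both are counted by $X(l/16)$, and their labels share the first $l-1$ bits. Given the hierarchy, two children of the same class share these bits with probability at most $2^{1-l}$. The ordered pair and $l$ determine the move. By Lemma 2 ii), the expected load is at most
$$\sum_{l\ge1}2bl\cdot2^{1-l}\cdot2e^{l/2}=\mathcal O(b),$$
because $\sqrt e<2$.

Each contributing parent thus adds $\mathcal O(b\,\omega)$ in expectation. Lemma 2 iii) gives $\mathbb E\ell_k(j)=\mathcal O(b_k(j)\,\omega)$, and so
$$\sum_k\mathbb E\ell_k(j)=\mathcal O(\omega\ln N)=\mathcal O(\Lambda). \tag{5}$$

*Step 5: Conclusion.* Summing (4) over $t$ and using (1) gives
$$\sum_{t=1}^T\|x_t-x_t^\star\|^2\le\kappa^2\sum_jc_jV_T^j,\qquad c_j=256^2\,\bar w\sum_k\ell_k(j).$$
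By (5), $\mathbb Ec_j=\mathcal O(\Lambda^2)$, which proves claim ii).

From (4), (5) and Jensen's inequality, we also have
$$\mathbb E\|x_t-x_t^\star\|=\mathcal O\Big(\Lambda\kappa\sum_k\frac{\|d_t-d_{t-16\Delta_k}\|}{\Delta_k}\Big).$$
Claim iii) follows from $\sum_t\|d_t-d_{t-a}\|\le a\sum_t\|d_t-d_{t-1}\|$. ∎

## Appendix D: Proof of Theorem 5

*The network.* There is an absolute constant $\lambda\in(0,1)$ such that, for all large $C$, some $4$-regular graph on $C$ vertices has a random-walk matrix $W$ of norm at most $\lambda$ on the vectors orthogonal to $\mathbf 1$ [21]. If $\rho(A,B)=r\ge1$, then
$$0=\mathbf 1_A^\top W^{r-1}\mathbf 1_B\ge|A||B|/C-\lambda^{r-1}\sqrt{|A||B|}.$$
Therefore
$$\min\{|A|,|B|\}\le C\lambda^{r-1}. \tag{6}$$
In particular, $D=\mathcal O(\log C)$.

*The cost.* Put $\nu=\lfloor C^{1/4}\rfloor$ and $m_0=C^{-1/4}$. Choose a continuously differentiable function $\varphi$ on $[0,1]$ such that
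$$\varphi=0\ \text{ on }[0,m_0],\qquad0\le\varphi'(m)\le\frac1{m\ln(e/m)},\qquad\varphi(1)\ge\tfrac12\ln\ln C .$$
This is possible for large $C$, since the bound on $\varphi'$ integrates to $\ln(1+\frac14\ln C)$ over $[m_0,1]$.

Take a prime $p\ge C$ and identify the workers with distinct elements of $\mathbb F_p$. Let each $\mathcal D^i$ be the unit ball of $\mathbb R^p$, with coordinates indexed by $\mathbb F_p$, and let $\mathcal X^i=\mathbb R^p$. For a polynomial $\pi$ over $\mathbb F_p$ of degree less than $\nu$, let $Q_\pi$ be the projection that keeps coordinate $\pi(i)$ in each block $i$. Define
$$u_\pi=Q_\pi d,\qquad m_\pi=\frac{\|u_\pi\|^2}{C},\qquad F(d)=\sum_\pi\varphi(m_\pi)\,u_\pi,$$
and let $f(d,x)=\frac12\|x-F(d)\|^2$.

*The cut coefficient.* Fix $d$, and call $\pi$ *active* if $m_\pi\ge m_0$. Distinct polynomials agree at fewer than $\nu$ points. Hence, for every set $S$ of workers,
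$$0\le\langle u_\pi^S,u_{\pi'}^S\rangle\le\nu\qquad(\pi\ne\pi'). \tag{7}$$
If there were $n=\lceil2/m_0\rceil$ active polynomials, Bonferroni's inequality for their coordinate sets would give
$$C\ge\|d\|^2\ge nCm_0-n^2\nu/2\ge2C-\tfrac92C^{3/4}.$$
This fails for large $C$, so at most $2C^{1/4}$ polynomials are active.

For active $\pi$, put $\hat u_\pi=u_\pi/\|u_\pi\|$ and $\sigma_\pi=m_\pi\varphi'(m_\pi)\le1/\ln(e/m_\pi)\le1$. The Jacobian of $F$ is
$$\sum_\pi\varphi(m_\pi)Q_\pi+2\sum_{\pi\text{ active}}\sigma_\pi\hat u_\pi\hat u_\pi^\top .$$
It is symmetric, and its first term is diagonal. Let $\rho(A,B)=r\ge1$, and assume by symmetry that $|A|\le|B|$. The $(A,B)$ block equals $2U_AU_B^\top$, where $U_A$ has columns $\sigma_\pi\hat u_\pi^A$ and $U_B$ has columns $\hat u_\pi^B$.

By (7), the off-diagonal entries of $U_A^\top U_A$ and $U_B^\top U_B$ lie between $0$ and $\nu/(Cm_0)\le C^{-1/2}$. Their sum in any row is at most $2C^{-1/4}$, which is $\mathcal O(r^{-2})$ because $r=\mathcal O(\log C)$. The diagonal entries of $U_B^\top U_B$ are at most $1$. By (6), those of $U_A^\top U_A$ are at most
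$$\frac{\min\{1,\lambda^{r-1}/m_\pi\}}{\ln^2(e/m_\pi)}.$$
If $m_\pi\ge\lambda^{(r-1)/2}$, this is at most $\lambda^{(r-1)/2}$. Otherwise it is at most $\big(1+\frac{r-1}2\ln\frac1\lambda\big)^{-2}$. In both cases it is $\mathcal O(r^{-2})$.

Gershgorin's theorem now gives $\|U_A\|=\mathcal O(1/r)$ and $\|U_B\|=\mathcal O(1)$. Thus $\kappa=\mathcal O(1)$.

*The regret.* Draw a uniform polynomial $\pi$ of degree less than $\nu$ and an independent fair bit $\zeta\in\{0,1\}$. Let $d^i$ be the standard basis vector with index $\pi(i)+\zeta i^\nu$.

If $\zeta=0$, then $m_\pi=1$ and every other $m_{\pi'}$ is at most $\nu/C\le m_0$. Hence $F(d)=\varphi(1)d$. If $\zeta=1$, every $m_{\pi'}$ is at most $\nu/C$, since a polynomial of degree $\nu$ has at most $\nu$ roots. Hence $F(d)=0$.

By interpolation, any $\nu$ blocks of $d$ are jointly independent of $\zeta$. For $r=\lfloor\log_4\nu\rfloor$, at most $4^r\le\nu$ workers lie at distance less than $r$ from any given worker. Lemma 1 with $d^\circ=0$ therefore applies with $v=C\varphi(1)^2/4$ and $\mathbb E\|d\|^2=C$. It gives
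$$\Gamma^\star\ge r^2\varphi(1)^2/64=\Omega\big((\log C\log\log C)^2\big).\qquad∎$$

## Appendix E: Proof of Theorem 6

Use the network of Appendix D, with $\mathcal D^i=[-1,1]$ and $\mathcal X^i=\mathbb R$. Let $f_0(d,x)=\frac12\|x\|^2$. For $\sigma\in\{-1,1\}^C$, let
$$f_\sigma(d,x)=\tfrac12\Big\|x-\Big(\frac{\langle\sigma,d\rangle}C-\frac12\Big)_+\sigma\Big\|^2 .$$
Since $\Gamma^\star(f_0,\rho)=0$, the algorithm must output $0$ almost surely on $f_0$.

We first show that $\Gamma^\star(f_\sigma,\rho)=\mathcal O(1)$. Workers who know $\sigma$ can run dynamic average consensus [22]:
$$y_t^i=(Wy_{t-1})^i+\sigma^i(d_t^i-d_{t-1}^i),\qquad y_0^i=\langle\sigma,d_0\rangle/C .$$
The mean of $y_t$ is $\langle\sigma,d_t\rangle/C$. The deviation $e_t$ of $y_t$ from its mean satisfies $e_0=0$ and $\|e_t\|\le\lambda\|e_{t-1}\|+\|d_t-d_{t-1}\|$. Playing $x_t^i=\sigma^i(y_t^i-\frac12)_+$ therefore gives $\mathrm{RE}_T\le V_T/(2(1-\lambda)^2)$.

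Now choose an integer $R=\Theta(\log C)$ such that every ball of radius $2R$ has at most $C/4$ workers. Draw $\sigma$ uniformly, and set $d_t=\min\{t/R,1\}\sigma$ for $0\le t\le T=2R$. Then $V_T=C/R$.

Fix $i$ and $t\in[R,2R]$, and run the algorithm on these data with the cost $f_0$. Only computations of a worker $j$ at slots $s\le t-\rho(i,j)$ can affect $x_t^i$. By the triangle inequality, they receive messages only from one another. They depend on $\sigma$ only through its entries in $\mathbb B(i,2R)$.

Condition on these entries and on the algorithm's randomness. The queries made in these computations are then fixed. For each such query $z$, the known entries contribute at most $C/4$ to $\langle\sigma,z\rangle$. Hoeffding's inequality gives
$$\Pr\big(\langle\sigma,z\rangle>C/2\big)\le e^{-C/32}.$$
There are at most $2RCe^{C/64}$ such queries. For large $C$, with probability at least $1/2$, all of them have the same answer under $f_\sigma$ as under $f_0$. On this event the algorithm also outputs $x_t^i=0$ under $f_\sigma$, while the optimal action is $\sigma^i/2$.

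Summing over $i$ and $t$, the expected regret under $f_\sigma$ is at least $RC/16=R^2V_T/16$. Some fixed $\sigma$ attains this average, so $\alpha=\Omega(R^2)$. ∎

## Appendix F: Proof of Theorem 7

Put $\delta=d_t-d_{t-\tau}$, and place the workers at the leaves of a binary tree of depth $\lceil\log_2C\rceil$. To a tree node with leaf set $A$, assign the data vector that equals $d_t$ on $A$ and $d_{t-\tau}$ elsewhere.

Passing from a parent to its child $A$ changes only the data of the sibling $B$. By (2), it changes $F^A$ by at most $(\kappa/\tau)\|\delta^B\|$. At a fixed depth, the sets $A$ are disjoint, and so are the sets $B$. Summing over depths gives $\|x_t-x_t^\star\|\le\lceil\log_2C\rceil(\kappa/\tau)\|\delta\|$.

We also have $\|x_t^i-F^i(d_{t-\tau})\|\le M\|\delta^i\|$ for each $i$, which gives $\|x_t-x_t^\star\|\le2M\|\delta\|$. Smoothness and (1) prove the upper bound.

For the lower bound, let $\mathcal D^i=[0,1]$, $F(d)=\ln(1+\|d\|^2)\,d$ and $f(d,x)=\frac12\|x-F(d)\|^2$. For disjoint $A,B$, the Jacobian block has norm $2\|d^A\|\|d^B\|/(1+\|d\|^2)\le1$. Hence $\kappa\le\tau$.

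Draw $k\in\{0,\dots,\lfloor\log_2C\rfloor\}$ with probability proportional to $2^{-k}$. Let $d$ be the indicator vector of a uniform set of $2^k$ workers. Conditionally on $d^i=1$, the index $k$ is uniform. The values $F^i(d)=\ln(1+2^k)$ are spaced at least $\ln(3/2)$ apart, so their conditional variance is $\Omega(\log^2C)$. Since $\sum_i\Pr(d^i=1)=\mathbb E\|d\|^2$, Lemma 1 with $r=\tau$ and $d^\circ=0$ completes the proof. ∎

## Appendix G: Proof of Theorem 8

Let $S$ be the symmetric Sylvester–Hadamard matrix of order $C$. Join $i\ne j$ by a unit-delay link when $S_{ij}=1$. The first row consists of ones, so $\rho(i,j)=2$ for all other pairs.

Let $Z=2I+S/\sqrt C$, whose eigenvalues are $1$ and $3$. Take $f(d,x)=\frac12x^\top Z^{-1}x-\langle d,x\rangle$, with $d,x\in\mathbb R^C$. Then $\mu=1/3$, $L=1$ and $F(d)=Zd$. By (1), playing $F(d_{t-2})$ has regret at most $\frac12\cdot9\cdot4\,V_T=18V_T$.

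Now let $d_t=t\mathbf 1$ for $t\ge0$, so that $V_T=CT$. Every row of $S$ except the first has $C/2$ entries of each sign. For $t\ge2$ and $i\ne1$, the freshest-data rule therefore has error
$$F^i(d_t)-x_t^i=\frac1{\sqrt C}\sum_{j\ne i}S_{ij}\,\rho(i,j)\le\frac{C/2-2(C/2-1)}{\sqrt C}\le-\frac{\sqrt C}4 .$$
Strong convexity gives $\mathrm{RE}_T\ge(T-1)C(C-1)/96$. ∎

## Appendix H: Proof of Theorem 9

Local delay only removes information, so Theorem 3 i) still holds. Suppose $\tau_{\rm l}\ge1$, and repeat Appendix A with $r=\tau_{\rm l}$. No worker receives any data of the current round during its first $r$ slots, so Lemma 1 holds with unconditional means. Taking $d$ uniform on any two distinct data vectors, and $d^\circ$ their midpoint, gives $\Gamma^\star\ge\mu\tau_{\rm l}^2M^2/16$. This proves claim i).

For claim ii), let $\tilde x_t^i=F^i(\hat d_t[i])$. Apply Theorem 3 ii) to the sequence $d_{t-\tau_{\rm l}}$, and use (1). This gives
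$$\mathbb E\sum_t\|\tilde x_t-F(d_{t-\tau_{\rm l}})\|^2=\mathcal O(\Lambda^2\kappa^2V_T),\qquad\sum_t\|F(d_{t-\tau_{\rm l}})-x_t^\star\|^2\le\tau_{\rm l}^2M^2V_T .$$

A projected gradient step of size $1/L$ multiplies the squared distance to the minimizer by at most $\eta$; see [2, Proposition 2], or [1, Lemma 2] with exact gradients. Put $\theta=\eta^{J/2}\le1/2$. Let $e_t$ be the distance from worker $i$'s vector to $F(\hat d_t[i])$ after the steps of slot $t$. Then $e_0=0$ and
$$e_t\le\theta\big(e_{t-1}+M\|\hat d_t[i]-\hat d_{t-1}[i]\|\big).$$
The ages do not change over time, so the sequence $\hat d_t[i]$ has squared variation at most $V_T$. Minkowski's inequality gives $\sum_te_t^2\le(\theta/(1-\theta))^2M^2V_T\le4\eta^JM^2V_T$.

Summing over workers yields $\sum_t\|x_t-\tilde x_t\|^2\le4C\eta^JM^2V_T$. Combining the three bounds proves the claim. ∎
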